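# Convergence Rates of Adaptive Finite Elements for Control Constrained Problems with General Marking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohls, Kreuzer, Rösch, and Siebert proved convergence, without a rate, of adaptive finite elements for convex control problems with cost parameter $\alpha>0$, provided an element with nearly maximal indicator is marked in each step. We prove rates for the same marking strategies, and we admit $\alpha=0$ and nonconvex objectives. For uniformly inf-sup stable discretizations, residual type estimators, and $L^2$-bounded discrete controls, a shift theorem of any positive order implies that the estimator exceeds $\varepsilon$ in at most $C\varepsilon^{-b}$ iterations, for some $b<\infty$. For distributed control of Poisson's equation in dimension $d=2,3$ with bounded control constraints, we obtain the optimal exponent $b=d$, up to a logarithm for linear elements. For the maximum strategy, the same bounds hold for the number of elements needed to reach the tolerance. With bounded constraints, and with the variational discretization or an $\alpha$-free control indicator, the constants do not depend on $\alpha\ge0$.

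*Key words.* Adaptive finite elements, convergence rates, marking strategies, optimal control, control constraints.

## 1. Introduction

For linear boundary value problems, adaptive finite element methods converge under very weak conditions on the marking [23, 27]. Rates are known for particular strategies. For Dörfler marking see [29, 4, 10, 9], and for the maximum strategy and its modifications see [1, 8, 21].

For control constrained problems, Kohls, Kreuzer, Rösch, and Siebert [19] established convergence for every strategy that marks an element with nearly maximal indicator. Their theorem requires a convex quadratic objective and $\alpha>0$, and it gives no rate. Optimal rates for Dörfler marking were proved by Gong and Yan [15] on fine initial meshes, and by Shaikh and Dond [26] for Stokes control. The quasi-orthogonality behind such results is now available for monotone nonlinear equations [11].

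These rate results use the Lipschitz stability of the solution, which deteriorates as $\alpha\to0$ and may fail without convexity. For nonconvex problems, convergence of subsequences has been shown, for instance in [18]. For aposteriori estimates with $\alpha=0$ see [12].

This paper gives rates under the marking condition of [19] without any stability of the optimization problem. We do not assume uniqueness, a second order condition, a structure of the active set, or a fine initial mesh. In an abstract setting that contains both examples of [19], we obtain an algebraic rate. For Poisson's equation on Lipschitz polygons and polyhedra with bounded control constraints, we obtain the optimal worst case exponent. To our knowledge, neither rates for general marking nor adaptive rates uniform in $\alpha\ge0$ were known for these problems.

We regard the discrete controls as an arbitrary bounded sequence of loads and count the simplices that can ever carry a large, or a nearly maximal, indicator. Several tools come from earlier work:

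- Freezing the loads is the reconstruction of [20].
- The abstract count uses Feischl's quasi-orthogonality [10]. Its reduction to finitely many dimensions is in the spirit of the analysis of greedy algorithms in [2].
- The sharp count combines duality as in pointwise error estimation [24], local energy estimates [7], Widman's hole filling [32], and the Coifman–Rochberg argument for maximal functions [5].

Section 2 states the result and Section 3 specifies the estimator. Section 4 proves the algebraic rate and Section 5 the optimal one. Section 6 treats examples and shows that the exponent $d$ cannot be lowered.

## 2. Statement of the Main Result

We consider
$$
\min_{(u,y)\in\mathbb U^{\rm ad}\times\mathbb Y}\mathcal J[u,y]=\psi(y)+\frac\alpha2\|u\|_{\mathbb U}^2
\quad\text{subject to}\quad \mathcal B[y,v]=\langle f+u,v\rangle\quad\forall v\in\mathbb Y. \tag{2.1}
$$
Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded polyhedral Lipschitz domain and $\mathbb Y$ is a Hilbert space of functions on $\Omega$. The form $\mathcal B$ is continuous and inf-sup stable. We write $S$ and $S^*$ for the solution operators of the state and adjoint equations.

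Loads belong to a Hilbert space $\mathbb F$ that is mapped continuously into $\mathbb Y^*$, and $f\in\mathbb F$. The control space $\mathbb U=L^2(\Gamma;\mathbb R^m)$ is a subspace of $\mathbb F$, where $\Gamma$ is part of $\Omega$ or of $\partial\Omega$. By duality, each $v\in\mathbb Y$ defines an element of $\mathbb U$, a restriction or a trace, again denoted by $v$. The set $\mathbb U^{\rm ad}$ consists of the controls with values in a nonempty closed convex set $\mathcal C\subset\mathbb R^m$. We allow any $\alpha\ge0$, and require $\mathcal C$ to be bounded if $\alpha=0$.

The functional $\psi$ need not be convex. We assume that it is Fréchet differentiable with
$$
\psi'(y)=\mathcal Q[y,\cdot]+F(y),
$$
where $\mathcal Q$ is a continuous bilinear form and $F:\mathbb Y\to\mathbb F$ is Lipschitz continuous. A triplet $(u,y,p)\in\mathbb U^{\rm ad}\times\mathbb Y\times\mathbb Y$ is *stationary* if
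$$
y=S(f+u),\qquad p=S^*\psi'(y),\qquad \langle\alpha u+p,v-u\rangle\ge0\quad\forall v\in\mathbb U^{\rm ad}. \tag{2.2}
$$
For $\alpha>0$ the inequality means $u=\Pi(p)$, the projection of $-p/\alpha$ onto $\mathbb U^{\rm ad}$.

Let $\mathcal G_0$ be a conforming triangulation that resolves $\Gamma$ and is labeled as in [30]. Let $\mathbb G$ be the shape regular family of its conforming refinements by bisection, and put $h_E=|E|^{1/d}$. The set $\mathcal I(\mathcal G)$ of simplices that were bisected to create $\mathcal G$ has $\#\mathcal G-\#\mathcal G_0$ members. We write $\mathcal G\in\mathbb G_N$ if this number is at most $N$.

Two facts from [3, 29, 30] will be used. Any two grids have an overlay $\mathcal G\vee\mathcal H\in\mathbb G$ with $\mathcal I(\mathcal G\vee\mathcal H)=\mathcal I(\mathcal G)\cup\mathcal I(\mathcal H)$. If each $\mathcal G_{j+1}$ is the smallest conforming refinement of $\mathcal G_j$ that bisects $\mathcal M_j\subset\mathcal G_j$, then
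$$
\#\mathcal G_k-\#\mathcal G_0\le C\sum_{j<k}\#\mathcal M_j. \tag{2.3}
$$

The finite element spaces $\mathbb Y(\mathcal G)\subset\mathbb Y$ are nested and have dimension at most $C\#\mathcal G$. We assume that $\mathcal B$ is inf-sup stable on them, uniformly in $\mathcal G$, and denote the discrete solution operators by $S_{\mathcal G}$ and $S^*_{\mathcal G}$.

In the variational discretization [17] we put $\mathbb U^{\rm ad}(\mathcal G)=\mathbb U^{\rm ad}$. For discretized controls, $\mathbb U^{\rm ad}(\mathcal G)$ consists of the admissible discontinuous piecewise polynomials of a fixed degree on the grid that $\mathcal G$ induces on $\Gamma$. A *discrete solution* $(U,Y,P)$ satisfies (2.2) with $S_{\mathcal G}$, $S_{\mathcal G}^*$, and $\mathbb U^{\rm ad}(\mathcal G)$.

Let $\Gamma_E$ be the union of the cells of $\Gamma$ belonging to $E$, and let $\bar P$ be the cellwise mean of $P$. The control indicator $\mathcal E_u(E)$ is zero for the variational discretization. For discretized controls we admit either of
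$$
\text{(a)}\ \ \mathcal E_u(E)=\|U-\Pi(P)\|_{L^2(\Gamma_E)}\ \ (\alpha>0),\qquad
\text{(b)}\ \ \mathcal E_u(E)=\|P-\bar P\|_{L^2(\Gamma_E)}. \tag{2.4}
$$
Choice (a) is that of [19], and (b) is a variant of the indicator in [22]. We study the loop
$$
\mathsf{SOLVE}\longrightarrow\mathsf{ESTIMATE}\longrightarrow\mathsf{MARK}\longrightarrow\mathsf{REFINE}.
$$

**Assumption 2.1** (Properties of modules). There are $\mu\in(0,1]$ and $R_U<\infty$ such that, for all $k\ge0$:

1. $\mathsf{SOLVE}$ returns any discrete solution $(U_k,Y_k,P_k)$ on $\mathcal G_k$ with $\|U_k\|_{\mathbb U}\le R_U$.
2. $\mathsf{ESTIMATE}$ returns $\mathcal E_k(E)=(\eta_k(E)^2+\mathcal E_{u,k}(E)^2)^{1/2}$, where the indicator $\eta_k(E)$ for state and adjoint state satisfies Assumption 3.1 below. We put $\mathcal E_k^2=\sum_E\mathcal E_k(E)^2$ and $m_k=\max_E\mathcal E_k(E)$.
3. $\mathsf{MARK}$ returns $\mathcal M_k\subset\mathcal G_k$ such that $\mathcal M_k^\mu:=\{E\in\mathcal M_k:\mathcal E_k(E)\ge\mu m_k\}$ is not empty.
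4. $\mathsf{REFINE}$ returns a refinement $\mathcal G_{k+1}\in\mathbb G$ of $\mathcal G_k$ with $\mathcal G_{k+1}\cap\mathcal M_k=\emptyset$.

Conditions (3) and (4) are those of [19]. The bound in (1) is automatic if $\mathcal C$ is bounded. It is also automatic if $\alpha>0$ and $\psi$ is convex, by comparing costs with a constant admissible control.

We speak of a *threshold strategy* if $\mathcal M_k=\mathcal M_k^\mu$ and $\mathsf{REFINE}$ returns the smallest conforming refinement. The maximum strategy is an example. The quantity to be estimated is
$$
\mathcal N(\varepsilon):=\sum_{k:\ \mathcal E_k>\varepsilon}\#\mathcal M_k^\mu .
$$
It bounds the number of iterations with $\mathcal E_k>\varepsilon$. For a threshold strategy, by (2.3), it also bounds up to a constant the number of elements created before $\mathcal E_k\le\varepsilon$ holds for the first time.

The sharp result concerns the following class of problems.

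**Problem (P).** Let $d\in\{2,3\}$, $\mathbb Y=H_0^1(\Omega)$, $\mathcal B[y,v]=\int_\Omega\nabla y\cdot\nabla v$, $\mathbb F=L^2(\Omega)$, and $\Gamma\subset\Omega$. Let $\mathcal C\subset\mathbb R$ be bounded and
$$
\psi(y)=\frac\lambda2\|\nabla y\|^2_{L^2(\Omega)}+\int_\Omega\Psi(x,y(x))\,dx,\qquad\lambda\ge0 .
$$
Here $\Psi(\cdot,0)\in L^1(\Omega)$, $\partial_y\Psi(\cdot,0)\in L^2(\Omega)$, and $\partial_y\Psi$ is Lipschitz in $y$ with constant $L_\Psi$. We use Lagrange elements of degree $\ell\ge1$ and the residual estimator (5.1). Put $\Lambda(t)=1$ if $\ell\ge2$, and $\Lambda(t)=\log(2+1/t)$ if $\ell=1$.

Constants hidden in $\lesssim$ may depend on the forms, the spaces, the estimator, $\mathcal G_0$, $\mu$, and $R_U$. They may also depend on bounds for $\|f\|_{\mathbb F}$, $\|F(0)\|_{\mathbb F}$, the Lipschitz constant of $F$ (for (P), $L_\Psi$), and $\mathcal C$ when it is bounded. **They do not depend on $\alpha$, unless indicator (2.4a) is used or we say otherwise.**

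The number $a(N)$, defined in (3.1), measures how well a single grid in $\mathbb G_N$ resolves the linear equations with arbitrary loads. It decays algebraically in all examples of Section 6.

**Theorem 2.2** (Main result). *Let Assumption 2.1 hold and let $0<\varepsilon\le1$.*

1. *If $a(N)\to0$, then $\mathcal N(\varepsilon)<\infty$, and so $\mathcal E_k\to0$. Whenever a subsequence of $U_k$ converges weakly, the corresponding $Y_k$ and $P_k$ converge strongly and the limit triplet is stationary. For $\alpha>0$ these controls converge strongly too. If $a(N)\lesssim N^{-s}$ for some $s>0$, then*
$$\mathcal N(\varepsilon)\lesssim\varepsilon^{-b},$$
*where $b<\infty$ depends only on $s$ and on the continuity and discrete inf-sup constants.*

2. *For Problem (P),*
$$\mathcal N(\varepsilon)\lesssim\varepsilon^{-d}\,\Lambda(\varepsilon)^{2d/(d+2)}.$$

We say that $\psi$ is convex with modulus $\lambda\ge0$ if $\psi-\frac\lambda2\|\cdot\|_{\mathbb Y}^2$ is convex.

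**Corollary 2.3** (Rates). *Put $r(n)=n^{-1/b}$ in the algebraic case of (1), and $r(n)=n^{-1/d}\Lambda(1/n)^{2/(d+2)}$ in case (2). Let $n_k=k+1$. For a threshold strategy one may instead take $n_k=\#\mathcal G_k-\#\mathcal G_0+1$. Then*
$$\min_{j\le k}\mathcal E_j\lesssim r(n_k).$$
*Suppose in addition that $\psi$ is convex with modulus $\lambda$ and that $\alpha+\lambda\ge c_0>0$. Let $(\hat u,\hat y,\hat p)$ solve (2.2). For the variational discretization, every iterate satisfies*
$$
\sqrt\alpha\,\|U_k-\hat u\|_{\mathbb U}+\|Y_k-\hat y\|_{\mathbb Y}+\|P_k-\hat p\|_{\mathbb Y}\lesssim r(n_k), \tag{2.5}
$$
*with a constant that also depends on $c_0$. For discretized controls and $\alpha>0$, (2.5) holds with an $\alpha$-dependent constant for indicator (2.4b), and with $r(n_k)^{1/2}$ in place of $r(n_k)$ for (2.4a).*

These results have the following limits.

- Compared with [19], part (1) uses different estimator hypotheses and the compactness condition $a(N)\to0$. Both examples of [19] satisfy them. We do not claim that $b$ is sharp.
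- Part (2) is a worst case rate over the class (P). It does not replace the approximation class results [15, 26] for a fixed stable problem.
- Without convexity, the estimator measures stationarity and not global optimality.

## 3. Aposteriori Error Estimation

**Freezing the loads.** Let $\mathbb X=\mathbb Y\times\mathbb Y$, $\mathbb X(\mathcal G)=\mathbb Y(\mathcal G)\times\mathbb Y(\mathcal G)$, $\mathbb D=\mathbb F\times\mathbb F$, and
$$
\mathcal A[(y,p),(v_1,v_2)]=\mathcal B[y,v_1]+\mathcal B[v_2,p]-\mathcal Q[y,v_2].
$$
This form is triangular. It is therefore inf-sup stable on $\mathbb X$, and uniformly so on $\mathbb X(\mathcal G)$. For $w\in\mathbb D$ let $z(w)$ solve $\mathcal A[z,\cdot]=w$, and let $Z_{\mathcal G}(w)$ be its Galerkin approximation. Then
$$
Z_k:=(Y_k,P_k)=Z_{\mathcal G_k}(w_k),\qquad w_k:=(f+U_k,\,F(Y_k)),\qquad\|w_k\|_{\mathbb D}+\|Z_k\|_{\mathbb X}\lesssim1 .
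$$

An estimator for this linear system assigns a number $\eta(Z,w;E)\ge0$ to $Z\in\mathbb X(\mathcal G)$, $w\in\mathbb D$, and $E\in\mathcal G$. This number does not otherwise depend on $\mathcal G$. Over sets of elements we take the root of the sum of squares. We abbreviate $\eta_{\mathcal G}(w)=\eta(Z_{\mathcal G}(w),w;\mathcal G)$ and put $\eta_k(E)=\eta(Z_k,w_k;E)$.

**Assumption 3.1** (Estimator for the linear system). For $Z\in\mathbb X(\mathcal G)$, $w\in\mathbb D$, and every refinement $\mathcal G'$ of $\mathcal G$:

1. **Stability:** $\eta(\cdot,\cdot;E)$ is a seminorm, and $\eta(Z,w;\mathcal G)\lesssim\|Z\|_{\mathbb X}+\|w\|_{\mathbb D}$.
2. **Monotonicity:** $\eta(Z,w;\mathcal G')\lesssim\eta(Z,w;\mathcal G)$.
3. **Reliability:** $\|z(w)-Z_{\mathcal G}(w)\|_{\mathbb X}\lesssim\eta_{\mathcal G}(w)$ and $\|Z_{\mathcal G'}(w)-Z_{\mathcal G}(w)\|_{\mathbb X}\lesssim\eta(Z_{\mathcal G}(w),w;\mathcal G\setminus\mathcal G')$.
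4. **Decay:** $\sum_E\eta(Z,0;E)^4\lesssim\|Z\|_{\mathbb X}^4$, where $E$ runs through all simplices occurring in refinements of $\mathcal G$.

With $\bar v^{\mathcal H}$ the cellwise mean on the grid $\mathcal H$, we define
$$
a(N):=\min_{\mathcal H\in\mathbb G_N}\Big(\sup_{\|w\|_{\mathbb D}\le1}\eta_{\mathcal H}(w)+\sup_{\|v\|_{\mathbb Y}\le1}\|v-\bar v^{\mathcal H}\|_{\mathbb U}\Big). \tag{3.1}
$$

**The control residual.** Put $j_p(v)=\frac\alpha2\|v\|_{\mathbb U}^2+\langle p,v\rangle$ and $\gamma(u,p)=j_p(u)-\min_{\mathbb U^{\rm ad}}j_p$. The inequality in (2.2) is equivalent to $\gamma(u,p)=0$. In particular $\gamma(U,P)=0$ for the variational discretization.

**Lemma 3.2** (Control residual). *Let $(U,Y,P)$ be a discrete solution with discretized controls. If $\mathcal C$ is bounded, then $\gamma(U,P)\lesssim\|P-\bar P\|_{\mathbb U}$. If $\alpha>0$, then*
$$
\frac\alpha2\|U-\Pi(P)\|^2_{\mathbb U}\le\gamma(U,P)\le\min\Big\{\frac1{2\alpha}\|P-\bar P\|_{\mathbb U}^2,\ \|\alpha U+P\|_{\mathbb U}\|U-\Pi(P)\|_{\mathbb U}\Big\}.
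$$
*The same holds on each $\Gamma_E$. Thus both indicators (2.4) satisfy $\mathcal E_u(E)\lesssim\|P-\bar P\|_{L^2(\Gamma_E)}$.*

*Proof.* Let $V$ be a piecewise constant minimizer of $j_{\bar P}$ over $\mathbb U^{\rm ad}$. Since $U$ minimizes $j_P$ over $\mathbb U^{\rm ad}(\mathcal G)$, every $v\in\mathbb U^{\rm ad}$ satisfies
$$
j_P(U)-j_P(v)\le j_P(V)-j_P(v)\le-\frac\alpha2\|V-v\|_{\mathbb U}^2+\langle P-\bar P,V-v\rangle .
$$
This gives the two bounds in terms of $P-\bar P$. The other two follow from the strong convexity of $j_P$. All these minimizations decouple over the cells, so the argument applies on $\Gamma_E$. ∎

**Convex problems.** The next estimate transfers a bound from one grid to all later ones.

**Proposition 3.3** (Error control). *Let $\psi$ be convex with modulus $\lambda$, and let $\alpha+\lambda\ge c_0>0$. Let $(U,Y,P)$ be a discrete solution on $\mathcal G$, and put $w=(f+U,F(Y))$. Let $(u',y',p')$ solve either (2.2) or the discrete system on a refinement of $\mathcal G$. Then, with a constant depending on $c_0$,*
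$$
\alpha\|U-u'\|_{\mathbb U}^2+\|Y-y'\|_{\mathbb Y}^2+\|P-p'\|_{\mathbb Y}^2\lesssim\eta_{\mathcal G}(w)^2+\gamma(U,P).
$$

*Proof.* Let $S'$ and $J'$ be the solution operator and the reduced cost of the problem solved by $u'$. Put $\tilde y=S'(f+U)$, $\tilde p=S'^*\psi'(\tilde y)$, and $\eta=\eta_{\mathcal G}(w)$. Reliability and the Lipschitz continuity of $F$ give $\|\tilde y-Y\|_{\mathbb Y}+\|\tilde p-P\|_{\mathbb Y}\lesssim\eta$.

The control $U$ is admissible for this problem and $u'$ is optimal. Convexity therefore yields
$$
\frac\alpha2\|U-u'\|^2_{\mathbb U}+\frac\lambda2\|\tilde y-y'\|_{\mathbb Y}^2\le J'(U)-J'(u')\le\gamma(U,P)+\langle\tilde p-P,U-u'\rangle .
$$
The last pairing equals $\mathcal B[\tilde y-y',\tilde p-P]$, which is at most $C\eta\|\tilde y-y'\|_{\mathbb Y}$. The left side is $\gtrsim(\alpha+\lambda)\|\tilde y-y'\|^2_{\mathbb Y}$, because $S'$ is bounded. Young's inequality now bounds $\alpha\|U-u'\|_{\mathbb U}^2+\|\tilde y-y'\|^2_{\mathbb Y}$. Finally, $\|\tilde p-p'\|_{\mathbb Y}\lesssim\|\tilde y-y'\|_{\mathbb Y}$. ∎

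## 4. Convergence 1: Counting Large Indicators

**Variation of the Galerkin projections.** Let $\mathcal P_k:\mathbb X\to\mathbb X(\mathcal G_k)$ be the Galerkin projections of $\mathcal A$. They are uniformly bounded. We use the following theorem of Feischl [10], in the form of [13, Theorem 3.3], applied to a subsequence of the spaces.

**Lemma 4.1** (Relaxed quasi-orthogonality). *There is $\sigma<1$, depending only on the continuity and discrete inf-sup constants of $\mathcal A$, such that for all $k_0<\dots<k_J$ and $v\in\mathbb X$,*
$$
\sum_{j<J}\|\mathcal P_{k_{j+1}}v-\mathcal P_{k_j}v\|^2_{\mathbb X}\lesssim J^\sigma\|v\|^2_{\mathbb X}.
$$

The next result does not use the marking at all.

**Proposition 4.2** (Few simplices carry large indicators). *Let $\theta=4+2/(1-\sigma)$, $N\ge1$, and $0<t\le1$. There is a set of at most $C(N/t)^\theta$ simplices such that every other simplex $E$ satisfies*
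$$
\mathcal E_k(E)\lesssim a(N)+t\qquad\text{for all }k\text{ with }E\in\mathcal G_k .
$$

*Proof.* Let $\mathcal H$ attain the minimum in (3.1). We discard the at most $N$ simplices of $\mathcal I(\mathcal H)$. Every other $E\in\mathcal G_k$ belongs to $\mathcal G_k\vee\mathcal H$. By Lemma 3.2 its control indicator is $\lesssim\|P_k-\bar P_k^{\mathcal H}\|_{\mathbb U}\lesssim a(N)$.

With $V_k=Z_{\mathcal H}(w_k)$ we have
$$
\eta_k(E)\le\eta(V_k,w_k;E)+\eta(Z_k-\mathcal P_kV_k,0;E)+\eta(\mathcal P_kV_k-V_k,0;E).
$$
The first term is $\lesssim a(N)$ by monotonicity. So is the second, by stability and reliability, since $Z_k-\mathcal P_kV_k=\mathcal P_k(z(w_k)-V_k)$.

For the third term, let $e_1,\dots,e_n$ be an orthonormal basis of $\mathbb X(\mathcal H)$, so that $n\lesssim N$. The coefficients of $V_k$ have $\ell^1$-norm $\lesssim\sqrt n$. Hence this term is $\lesssim t$ unless
$$
\eta(\mathcal P_ke_i-e_i,0;E)>t':=t/\sqrt n \tag{4.1}
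$$
for some $i$.

Fix $i$ and a small constant $c>0$. Put $k_0=0$, and let $k_{j+1}$ be the first $k>k_j$ with $\|\mathcal P_ke_i-\mathcal P_{k_j}e_i\|_{\mathbb X}>ct'$. If $k_J$ exists, Lemma 4.1 gives $J(ct')^2\lesssim J^\sigma$. The indices thus split into $\lesssim(t')^{-2/(1-\sigma)}$ blocks, the last of which is infinite.

Suppose (4.1) holds for an index $k$ in the block starting at $k_j$. For small $c$, stability implies $\eta(\mathcal P_{k_j}e_i-e_i,0;E)>t'/2$. The function in this indicator is fixed within the block, is bounded in $\mathbb X$, and lies in $\mathbb X(\mathcal G_{k_j}\vee\mathcal H)$. Moreover, $E$ belongs to a refinement of that grid. By Assumption 3.1(4) there are $\lesssim(t')^{-4}$ such simplices.

Summing over the blocks and over $i$, we discard $\lesssim N+n(\sqrt n/t)^\theta\lesssim(N/t)^\theta$ simplices in total. ∎

**From the indicators to the estimator.** The following is a form of Stevenson's comparison argument [29].

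**Lemma 4.3** (Estimator and maximal indicator). *For all $k\ge0$ and $N\ge1$ we have $\mathcal E_k\lesssim\sqrt N\,m_k+a(N)$.*

*Proof.* Take $\mathcal H$ and $V_k$ as above, and let $\mathcal G'=\mathcal G_k\vee\mathcal H$. The set $\mathcal G_k\setminus\mathcal G'$ has at most $N$ elements, so it contributes at most $\sqrt N m_k$. Comparing $Z_k$ and $V_k$ with $Z_{\mathcal G'}(w_k)$, Assumption 3.1(3) gives $\|Z_k-V_k\|_{\mathbb X}\lesssim\sqrt Nm_k+a(N)$. Hence
$$
\eta(Z_k,w_k;\mathcal G_k\cap\mathcal G')\le\eta(V_k,w_k;\mathcal G')+\eta(Z_k-V_k,0;\mathcal G')\lesssim\sqrt Nm_k+a(N).
$$
The control indicators on $\mathcal G_k\cap\mathcal G'$ contribute $\lesssim\|P_k-\bar P_k^{\mathcal H}\|_{\mathbb U}\lesssim a(N)$. ∎

*Proof of Theorem 2.2(1).* Choose $N'$ such that $a(N')$ is at most a small multiple of $\varepsilon$. If $\mathcal E_k>\varepsilon$, Lemma 4.3 shows that every $E\in\mathcal M_k^\mu$ has $\mathcal E_k(E)\gtrsim\varepsilon/\sqrt{N'}$.

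Let $t$ be a small multiple of $\varepsilon/\sqrt{N'}$, and choose $N$ with $a(N)\le t$. Then all these elements lie in the exceptional set of Proposition 4.2. No simplex is marked twice, so $\mathcal N(\varepsilon)\lesssim(N/t)^\theta$.

If $a(N)\lesssim N^{-s}$, we may take $N'\simeq\varepsilon^{-1/s}$ and $N\simeq t^{-1/s}$. This gives the bound with $b=\theta(1+\frac1s)(1+\frac1{2s})$.

It remains to identify the limits. Since $a(N)\to0$, the map $\mathbb Y\to\mathbb U$ is a norm limit of finite rank operators. It is therefore compact, and so is $\mathbb U\to\mathbb Y^*$. Let $U_k\rightharpoonup u$ along a subsequence. Then $S(f+U_k)\to y:=S(f+u)$. Reliability and $\mathcal E_k\to0$ give $Y_k\to y$ and then $P_k\to p:=S^*\psi'(y)$.

By Lemma 3.2, $\gamma(U_k,P_k)\to0$. Hence $j_p(u)\le\liminf j_{P_k}(U_k)\le j_p(v)$ for all $v\in\mathbb U^{\rm ad}$, which is (2.2). For $\alpha>0$ we also have $U_k-\Pi(P_k)\to0$, so $U_k\to\Pi(p)=u$. ∎

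## 5. Convergence 2: Locating the Maximal Indicator

This section treats Problem (P). We show that a nearly maximal indicator can only occur on an element that is larger than a critical radius, and that this radius does not depend on the control.

**Tools for Poisson's equation.** We write $\|\cdot\|_D$ for the norm of $L^2(D)$ and $\omega_E$ for the patch of $E$. Loads and functions in $H^1_0(\Omega)$ are extended by zero. The estimator is
$$
\begin{aligned}
\zeta(V,w;E)^2&=h_E^2\|w+\Delta V\|_E^2+h_E\|[\![\nabla V\cdot n]\!]\|^2_{\partial E\cap\Omega},\\
\eta((Y,P),(w^1,w^2);E)^2&=\zeta(Y,w^1;E)^2+\zeta(P-\lambda Y,w^2;E)^2 .
\end{aligned}\tag{5.1}
$$
Since $P_k-\lambda Y_k=S_{\mathcal G_k}F(Y_k)$, both parts estimate a scalar Poisson problem.

For $w\in L^2(\Omega)$ put $y=Sw$, $Y=S_{\mathcal G}w$, $e=y-Y$, and $\zeta_E=\zeta(Y,w;E)$. We fix the exponents
$$
\tau=\frac{2d}{d+2}<q=\frac54,\qquad q'=5,\qquad\kappa=1+\frac d2-\frac dq\in(0,1).
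$$
Galerkin orthogonality, Scott–Zhang interpolation [25], and Sobolev's inequality give, for $v\in H_0^1(\Omega)$ and $s\in\{\tau,q\}$,
$$
\Big|\int_\Omega\nabla e\cdot\nabla v\Big|\lesssim\sum_E\zeta_E\|\nabla v\|_{\omega_E},\qquad
\Big|\int_\Omega\nabla e\cdot\nabla v\Big|\lesssim\sum_E\zeta_Eh_E^{1+\frac d2-\frac ds}\|D^2v\|_{L^s(\omega_E)}. \tag{5.2}
$$
The second bound requires $v\in W^{2,s}(\Omega)$. Local efficiency [31] reads
$$
\zeta_E\lesssim\|\nabla e\|_{\omega_E}+\sum_{T\subset\omega_E}\operatorname{osc}_T,\qquad\operatorname{osc}_T\le\min\{\zeta_T,\,h_T\|w\|_T\}. \tag{5.3}
$$

We need two regularity results. On every Lipschitz polygon or polyhedron [16, 6],
$$
\|Sw\|_{W^{2,q}(\Omega)}\lesssim\|w\|_{L^q(\Omega)}. \tag{5.4}
$$
There is $\beta>0$ such that, if $x\in\bar\Omega$ and $v\in H_0^1(\Omega)$ is harmonic in $\Omega\cap B(x,R)$, then [14, Chapter 8]
$$
\sup_{B(x,r)}v-\inf_{B(x,r)}v\lesssim(r/R)^\beta R^{1-d/2}\|\nabla v\|_\Omega,\qquad r\le R/2. \tag{5.5}
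$$

We also use two geometric facts. By shape regularity,
$$
\operatorname{diam}T\lesssim h_E+\operatorname{dist}(x,T)\qquad\text{for }E,T\in\mathcal G,\ x\in E. \tag{5.6}
$$
Next, $|B(x_0,r)\setminus\Omega|\gtrsim r^d$ for $x_0\in\partial\Omega$. So for each $K\ge2$ there is $K'>K$ with the following property. Let $x\in\bar\Omega$, and let $v\in H^1(B(x,K'r))$ vanish outside $\Omega$. Then there is a constant $c$, equal to zero unless $B(x,Kr)\subset\Omega$, such that
$$
\|v-c\|_A\lesssim r\|\nabla v\|_A,\qquad A=B(x,K'r)\setminus B(x,r). \tag{5.7}
$$

**Lemma 5.1** (Estimator and maximal indicator). *For Problem (P) we have $\mathcal E_k\lesssim m_k^{2/(d+2)}$.*

*Proof.* Let $\|w\|_\Omega\lesssim1$, $\zeta_E\le m$ for all $E$, and $\zeta^2=\sum_E\zeta_E^2$. We use (5.2) with $v=y$ and $s=\tau$, then Hölder's inequality and (5.4). This gives
$$
\|\nabla e\|_\Omega^2=\int_\Omega\nabla e\cdot\nabla y\lesssim\|(\zeta_E)_E\|_{\ell^{\tau'}}\le m^{2/d}\zeta^{1-2/d}.
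$$
Since $\tau/d+\tau/2=1$, every $v\in L^2(\Omega)$ satisfies
$$
\sum_E\min\{m,h_E\|v\|_E\}^2\le m^{2-\tau}\sum_E(h_E\|v\|_E)^\tau\lesssim m^{4/(d+2)}\|v\|_\Omega^\tau. \tag{5.8}
$$
With (5.3) we get $\zeta^2\lesssim m^{2/d}\zeta^{1-2/d}+m^{4/(d+2)}$, and so $\zeta\lesssim m^{2/(d+2)}$.

Apply this to both equations. The control indicators are $\lesssim h_E\|\nabla P_k\|_E$, so they are covered by (5.8). ∎

**An envelope for all loads.** Fix $\varphi\ge0$ with $\|\varphi\|_\Omega\lesssim1$. Let $\tilde u\in W^{2,q}(\mathbb R^d)$ be a bounded extension of $S\varphi$. Writing $\langle\cdot\rangle_{x,R}$ for the mean over $B(x,R)$, we define
$$
M(x,r)=1+\sup_{R\ge r}\Big(\langle|D^2\tilde u|^q\rangle_{x,R}^{1/q}+\langle\varphi^2\rangle_{x,R}^{1/2}\Big),\qquad g(x,r)=r^{1+d/2}M(x,r).
$$
In the variable $r$, the function $M$ is nonincreasing and $r^{d/q}M$ is nondecreasing. Hence $g$ is continuous in $r$, and
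$$
(r/R)^{1+d/2}\le\frac{g(x,r)}{g(x,R)}\le(r/R)^\kappa\quad(r\le R),\qquad g(z,r)\simeq g(x,r)\quad(|z-x|\lesssim r). \tag{5.9}
$$
Moreover,
$$
\big\langle\sup_{r>0}M(\cdot,r)^\tau\big\rangle_{x,R}\lesssim M(x,R)^\tau. \tag{5.10}
$$
Indeed, for points in $B(x,R)$, the radii larger than $R$ contribute $\lesssim M(x,R)$. The smaller radii only involve $B(x,2R)$. There the weak type estimate for the maximal function and Kolmogorov's inequality apply, because $\tau<q<2$.

**Lemma 5.2** (Uniform local approximation). *Let $|w|\le\varphi$, $y=Sw$, $x\in\bar\Omega$, $r\lesssim1$, and $B=B(x,r)$. There is a polynomial $\pi$ of degree at most $\ell$, vanishing on $\partial\Omega\cap B$, such that*
$$
r^{-1}\|y-\pi\|_{\Omega\cap B}+\|\nabla(y-\pi)\|_{\Omega\cap B}\lesssim\Lambda(r)\,g(x,r).
$$
*In addition, $r\|w\|_B+r\|\nabla y\|_B\lesssim g(x,r)$.*

*Proof.* The bound for $w$ is part of the definition of $g$. Let $\Sigma$ be the set of points lying on two boundary sides of $\mathcal G_0$ that span different hyperplanes. Let $x_0\in\Sigma$ be closest to $x$, and put $D=|x-x_0|$ and $R=\max\{r,D\}$.

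By Poincaré's inequality, $\tilde u$ differs on $B(x_0,3R)$ from an affine function by $\lesssim R^2M(x,R)$. This holds in the $L^2$-mean and, by the trace theorem, in the $L^1$-mean on hyperplanes through $x_0$. Now $\tilde u$ vanishes on two $(d-1)$-balls of radius $\gtrsim R$ in different hyperplanes through $x_0$, and only finitely many orientations occur. By equivalence of norms, the affine function is itself $\lesssim R^2M(x,R)$ on $B(x_0,3R)$. The maximum principle gives $|y|\le S\varphi$, and therefore
$$
\|y\|_{B(x,2R)}\lesssim R^{2+d/2}M(x,r). \tag{5.11}
$$

If $D\lesssim r$, we take $\pi=0$. The claims then follow from (5.11) and Caccioppoli's inequality.

Now let $D$ be large compared with $r$. For a small constant $c$, the ball $B_0=B(x,cD)$ either lies in $\Omega$ or meets $\Omega$ exactly in its part on one side of a hyperplane. Otherwise two sides in different hyperplanes would meet $B_0$, and they would intersect at distance less than $D$ from $x$. In the half-space case we extend $y$ and $w$ to $B_0$ by odd reflection.

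Let $B_j=B(x,R_j)$ with $R_j=2^{-j}cD$, and choose $J$ with $6r\le R_J<12r$. Let $v_j\in H_0^1(B_j)$ solve $-\Delta v_j=w$. Then
$$
\|v_j\|_{B_j}+R_j\|\nabla v_j\|_{B_j}\lesssim R_j^{2+d/2}M(x,r),\qquad 0\le j\le J .
$$
On $B_J$ we write
$$
y=(y-v_0)+\sum_{j=1}^J(v_{j-1}-v_j)+v_J .
$$
Apart from $v_J$, the $j$-th term is harmonic in $B_j$. On $B(x,3r)$ its derivatives of order $i$ are $\lesssim R_j^{2-i}M(x,r)$. This bounds $\|\nabla y\|_B$.

Let $\pi$ be the sum of the Taylor polynomials of degree $\min\{\ell,2\}$ of the harmonic terms. On $B(x,3r)$, the $j$-th term contributes an error $\lesssim(r/R_j)g(x,r)$ if $\ell\ge2$, and $\lesssim g(x,r)$ if $\ell=1$. Summation gives the estimate, since $J\lesssim\log(2+1/r)$.

If $B$ meets the hyperplane, it lies in a ball of radius $2r$ centered on the hyperplane and contained in $B(x,3r)$. We replace $\pi$ by its odd part. This vanishes on the hyperplane and does not increase the error on that ball. ∎

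**The critical radius.** For $0<t\lesssim1$ define $\rho(x)$ by
$$
g(x,\rho(x))=t/\Lambda(t).
$$
For $r\lesssim1$ we have $r^{1+d/2}\le g(x,r)\lesssim r^\kappa$. Hence $\rho\lesssim1$ and $\Lambda(\rho(x))\lesssim\Lambda(t)$. In particular, all bounds of Lemma 5.2 are $\lesssim t$ when $r\simeq\rho(x)$.

By (5.9), $\rho(z)\simeq\rho(x)$ whenever $|z-x|\lesssim\rho(x)$. Since $\rho^{-d}=(\Lambda(t)/t)^\tau M(\cdot,\rho)^\tau$, estimate (5.10) gives
$$
\langle\rho^{-d}\rangle_{x,R}\lesssim\rho(x)^{-d}\quad(R\gtrsim\rho(x)),\qquad\int_\Omega\rho^{-d}\lesssim(\Lambda(t)/t)^\tau. \tag{5.12}
$$

The next lemma says that the error cannot concentrate when all indicators are small.

**Lemma 5.3** (Local error at the critical radius). *Let $\mathcal G\in\mathbb G$, $|w|\le\varphi$, and $\zeta_T\le t$ for all $T\in\mathcal G$. If $x\in E\in\mathcal G$ and $h_E\le\rho(x)$, then $\|\nabla e\|_{B(x,\rho(x))}\lesssim t$.*

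*Proof.* Put
$$
\Theta^2=\sup_{z\in\bar\Omega}\ \sum_{T\subset B(z,\rho(z))}\zeta_T^2<\infty,\qquad K_L=L^{-\kappa}\Theta+L^{d/2}t,
$$
where $L$ is large and will be fixed at the end. Hidden constants do not depend on $L$.

In Steps 1–3 we assume only $h_E\le C_1\rho(x)$. Here $C_1\ge1$ is chosen, by (5.6), so that this holds whenever $B(x,\rho(x))$ contains an element. By (5.6), for $R\gtrsim\rho(x)$ all patches meeting $B(x,R)$ lie in $B(x,CR)$.

We first note that
$$
\sum_{T\subset B(x,R)}\zeta_T^2\lesssim\Theta^2+t^2\qquad\text{for }R\simeq\rho(x). \tag{5.13}
$$
Indeed, the elements of diameter at most a small multiple of $\rho(x)$ lie in boundedly many balls $B(z,\rho(z))$. The number of the remaining elements is bounded.

*Step 1: a weighted sum.* Let $\nu=d-\kappa q'=(\frac d2-1)q'$, so that $0\le\nu<d$. We claim that
$$
\sum_{T\subset B(x,R)}(\zeta_Th_T^\kappa)^{q'}\lesssim K_L^{q'}R^d\rho(x)^{-\nu}\qquad\text{for }R\gtrsim\rho(x). \tag{5.14}
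$$
If $h_T\ge\rho/L$ on all of $T$, the term of $T$ is at most $t^{q'}L^\nu\int_T\rho^{-\nu}$.

Otherwise $h_T<\rho(z_T)/L$ for some $z_T\in T$. For large $L$ and a small constant $c$, we then have $T\subset B(z,\rho(z))$ for all $z\in D_T:=\Omega\cap B(z_T,c\rho(z_T))$. In particular $\zeta_T\le\Theta$, and
$$
(\zeta_Th_T^\kappa)^{q'}\lesssim L^{-\kappa q'}\Theta^{q'-2}\zeta_T^2\int_{D_T}\rho^{-\nu}.
$$
Also $\rho(z_T)\lesssim R$: either $\rho(z_T)\le|z_T-x|$, or $\rho(z_T)\simeq\rho(x)$. We sum over these $T$ and interchange sum and integral. The result is $\lesssim L^{-\kappa q'}\Theta^{q'}\int_{B(x,CR)}\rho^{-\nu}$. Jensen's inequality and (5.12) now give (5.14).

*Step 2: duality.* We claim that
$$
\inf_{c\in\mathbb R}\|e-c\|_{B(x,r)}\lesssim rK_L\qquad\text{for }r\simeq\rho(x). \tag{5.15}
$$
Let $\xi$ be supported in $B(x,r)$ with mean zero and $L^2$-norm one, and put $\Phi=S(\xi|_\Omega)$. Let $R\ge4r$.

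Given a field $\phi\in L^2(\Omega;\mathbb R^d)$ vanishing in $B(x,R/2)$, define $v\in H_0^1(\Omega)$ by $\int\nabla v\cdot\nabla v'=\int\phi\cdot\nabla v'$ for all $v'\in H^1_0(\Omega)$. Then $\int\phi\cdot\nabla\Phi=\int\xi v$, and $v$ is harmonic in $\Omega\cap B(x,R/2)$. So (5.5) yields
$$
\|\nabla\Phi\|_{\Omega\setminus B(x,R/2)}\lesssim r^{d/2}R^{1-d/2}(r/R)^\beta .
$$
Let $\chi$ be a cut-off function that is zero on $B(x,R/2)$ and one outside $B(x,R)$. Apply (5.4) to $c+\chi(\Phi-c)\in H^1_0(\Omega)$, with $c$ from (5.7). This gives
$$
\|D^2\Phi\|_{L^q(\Omega\setminus B(x,R))}\lesssim R^{-\kappa}\|\nabla\Phi\|_{\Omega\setminus B(x,R/2)}\lesssim r^{d/2}R^{-d/q'}(r/R)^\beta .
$$
On the whole domain, (5.4) gives $\|D^2\Phi\|_{L^q(\Omega)}\lesssim r^{d/2-d/q'}$.

Group the elements by the least $j\ge0$ for which $\omega_T$ meets $B(x,2^jr)$. Use (5.2) with $s=q$, Hölder's inequality in each group, and (5.14). We obtain
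$$
\Big|\int\xi e\Big|=\Big|\int\nabla e\cdot\nabla\Phi\Big|\lesssim\sum_{j\ge0}K_L\,\rho(x)^{1-d/2}\,r^{d/2}\,2^{-j\beta}\lesssim rK_L .
$$
This proves (5.15).

*Step 3: a local energy estimate.* Let $r\ge\rho(x)$ be a fixed multiple of $\rho(x)$ such that $B(x,r)$ contains the patches of all elements in $B(x,\rho(x))$. Let $\chi$ be a cut-off function, equal to one on $B(x,r)$ and supported in $B(x,2r)$. Let $B^*=B(x,Cr)$, with $C\ge4$, contain all patches of elements that touch an element meeting $B(x,2r)$.

By (5.15) there is $c$ with $\|e-c\|_{B^*}\lesssim rK_L$. If $B(x,2r)\not\subset\Omega$, then $|B^*\setminus\Omega|\gtrsim r^d$ and we may take $c=0$. Take $\pi$ from Lemma 5.2 on $B^*$ and put $W=\pi-Y-c$. Then $e-c=(y-\pi)+W$, and
$$
\|\chi\nabla e\|^2_\Omega=\int\nabla e\cdot\nabla(\chi^2(y-\pi))+\int\nabla e\cdot\nabla(\chi^2W)-2\int\chi(e-c)\nabla\chi\cdot\nabla e .
$$
Both test functions lie in $H_0^1(\Omega)$. The first term is $\lesssim(\Theta+t)t$ by (5.2) and (5.13). The last is $\lesssim K_L\|\chi\nabla e\|_\Omega$.

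In the middle term we may subtract the Lagrange interpolant $I(\chi^2W)$. For polynomials $W$ of degree $\ell$ on $T$ and $h_T\lesssim r$, the superapproximation estimate [7, Theorem 2.1] states
$$
\|\nabla(\chi^2W-I(\chi^2W))\|_T\lesssim\frac{h_T}r\big(\|\nabla(\chi W)\|_T+r^{-1}\|W\|_T\big).
$$
By (5.2), the middle term is therefore
$$
\lesssim\Big(\sum_{T\subset B^*}\zeta_T^2h_T^2r^{-2}\Big)^{1/2}\big(\|\chi\nabla e\|_\Omega+K_L\big).
$$
At most $CL^d$ of these elements have $h_T\ge r/L$. With (5.13), the sum is $\lesssim L^dt^2+L^{-2}(\Theta^2+t^2)\lesssim K_L^2$. Altogether,
$$
\|\nabla e\|^2_{B(x,r)}\lesssim K_L^2+\Theta t. \tag{5.16}
$$

*Step 4: absorption.* Estimate (5.16) applies at every point whose sum in the definition of $\Theta$ is not empty. By (5.3) and Lemma 5.2, that sum is $\lesssim\|\nabla e\|^2_{B(x,r)}+t^2$. Hence
$$
\Theta^2\lesssim L^{-2\kappa}\Theta^2+L^dt^2+\Theta t .
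$$
Fixing $L$ large gives $\Theta\lesssim t$. The assertion follows from (5.16). ∎

**Below the critical radius.** On smaller scales the error is almost discrete harmonic, and its energy decays.

**Proposition 5.4** (Location of large indicators). *For $\delta>0$ and $0<t\lesssim1$ there is a set $\mathcal S(t,\delta)$ of at most $C_\delta(\Lambda(t)/t)^\tau$ simplices with the following property. If $\mathcal G\in\mathbb G$, $|w|\le\varphi$, and $\max_{T\in\mathcal G}\zeta_T\le t$, then*
$$
\zeta_E+h_E\|\nabla S_{\mathcal G}w\|_E\le\delta t\qquad\text{for all }E\in\mathcal G\setminus\mathcal S(t,\delta).
$$
*The set depends on $\varphi$, but not on $\mathcal G$ or $w$.*

*Proof.* Let $\mathcal S(t,\delta)$ consist of the simplices $E$ occurring in $\mathbb G$ with $h_E>c_\delta\rho$ on all of $E$. The constant $c_\delta\in(0,1]$ is chosen below. The simplices containing a generic point form a chain with halving volumes. So (5.12) gives
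$$
\#\mathcal S(t,\delta)=\int_\Omega\ \sum_{E\in\mathcal S(t,\delta),\ E\ni x}h_E^{-d}\,dx\lesssim c_\delta^{-d}\int_\Omega\rho^{-d}\lesssim c_\delta^{-d}(\Lambda(t)/t)^\tau .
$$

Now let $x\in E\in\mathcal G$ with $h_E\le c_\delta\rho(x)$. Put $R=\rho(x)/L$ with a new large parameter $L$, and take $\pi$ from Lemma 5.2 on $B(x,R)$. By (5.9),
$$
\vartheta:=\|\nabla(y-\pi)\|_{\Omega\cap B(x,R)}\lesssim L^{-\kappa}(1+\log L)\,t .
$$
Let $W=\pi-Y$ in $\Omega\cap B(x,R)$, extended by zero to $B(x,R)$, and put $\phi(r)=\|\nabla W\|^2_{B(x,r)}$. Lemma 5.3 gives $\phi(R)\lesssim t^2$. By Galerkin orthogonality, $|\int\nabla W\cdot\nabla V|\le\vartheta\|\nabla V\|_\Omega$ for all $V\in\mathbb Y(\mathcal G)$ supported in $B(x,R)$.

Let $r\ge h_E$. By (5.6) there are a constant $K$ and a cut-off function $\chi$ with $|\nabla\chi|\lesssim1/r$ such that:

- $\chi=1$ on all elements meeting $B(x,r)$;
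- all elements meeting the support of $\chi$ lie in $B(x,Kr)$.

Suppose $K'r\le R$, and take $c$ and $A$ from (5.7) for $W$. Test with $V=I(\chi(W-c))$. On the elements meeting $B(x,r)$ we have $\nabla V=\nabla W$. The rest of the support of $V$ lies in $A$. There, inverse estimates and (5.7) bound the $L^2$-norm of $\nabla V$ by $C\|\nabla W\|_A$. Thus
$$
\phi(r)\le C\big(\phi(K'r)-\phi(r)\big)+C\vartheta\,\phi(K'r)^{1/2}.
$$
Adding $C\phi(r)$ and using Young's inequality gives $\phi(r)\le\theta_0\phi(K'r)+C\vartheta^2$ with a constant $\theta_0<1$. Iteration yields $\beta_0>0$ such that
$$
\|\nabla e\|_{B(x,r)}\lesssim(r/R)^{\beta_0}t+\vartheta\qquad\text{for }h_E\le r\le R .
$$

Choose $r\simeq h_E$ with $\omega_E\subset B(x,r)$. This is possible if $c_\delta L$ is small. By (5.3), Lemma 5.2, and (5.9),
$$
\zeta_E+h_E\|\nabla Y\|_E\lesssim\|\nabla e\|_{B(x,r)}+g(x,r)\lesssim\big((c_\delta L)^{\beta_0}+L^{-\kappa}(1+\log L)+c_\delta^\kappa\big)\,t .
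$$
We first choose $L$ large and then $c_\delta$ small. ∎

**Return to the control problem.**

*Proof of Theorem 2.2(2).* Let $\varphi_0=|f|+\sup_{v\in\mathcal C}|v|$, so that $|f+U_k|\le\varphi_0$. For a constant $K\ge1$ put
$$
\varphi=\varphi_0+|\partial_y\Psi(\cdot,0)|+L_\Psi(S\varphi_0+K).
$$
Split the adjoint load as $F(Y_k)=w'+w''$, where $w'$ is its truncation to $[-\varphi,\varphi]$. With $e_k=S(f+U_k)-Y_k$ we have $|Y_k|\le S\varphi_0+|e_k|$. Therefore
$$
|w''|\le L_\Psi(|e_k|-K)_+\le L_\Psi K^{-2}|e_k|^3 .
$$
Since $d\le3$ and $m_k\lesssim1$, Sobolev's inequality and Lemma 5.1 give
$$
\|w''\|_\Omega\lesssim K^{-2}\|\nabla e_k\|_\Omega^3\lesssim K^{-2}m_k^{6/(d+2)}\lesssim K^{-2}m_k .
$$
So replacing $F(Y_k)$ by $w'$ changes the scalar indicators, and the gradient of the Galerkin solution in $L^2$, by at most $CK^{-2}m_k$. Here $C$ does not depend on $K$.

Let $m_k>0$, and let $t$ be the integer power of two with $2m_k\le t<4m_k$. For large $K$, the indicators of both loads $f+U_k$ and $w'$ are at most $t$. The control indicator is $\lesssim h_E\|\nabla P_k\|_E$, and $P_k=\lambda Y_k+S_{\mathcal G_k}(w'+w'')$. Proposition 5.4 therefore shows that
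$$
\mathcal E_k(E)\le C(\delta+K^{-2})\,m_k\qquad\text{for }E\in\mathcal G_k\setminus\mathcal S(t,\delta),
$$
with $C$ independent of $K$ and $\delta$. Fix $K$ and $\delta$ so that $C(\delta+K^{-2})<\mu$. Then $\mathcal M_k^\mu\subset\mathcal S(t,\delta)$.

If $\mathcal E_k>\varepsilon$, Lemma 5.1 gives $\varepsilon^{1+d/2}\lesssim t\lesssim1$. No simplex is marked twice. Summing over the dyadic values of $t$ in this range, we conclude that
$$
\mathcal N(\varepsilon)\lesssim\sum_t(\Lambda(t)/t)^\tau\lesssim\varepsilon^{-d}\Lambda(\varepsilon)^\tau .\qquad∎
$$

*Proof of Corollary 2.3.* If $\varepsilon<\min_{j\le k}\mathcal E_j$, then $k+1\le\mathcal N(\varepsilon)$. For a threshold strategy, (2.3) also gives $\#\mathcal G_k-\#\mathcal G_0\lesssim\mathcal N(\varepsilon)$. Since $\mathcal E_j\lesssim1$, solving the bounds of Theorem 2.2 for $\varepsilon$ proves the first claim.

Let $j\le k$ attain the minimum. Apply Proposition 3.3 on $\mathcal G_j$, once with the exact solution and once with the discrete solution on $\mathcal G_k$. By the triangle inequality, the left side of (2.5) is $\lesssim\mathcal E_j+\gamma(U_j,P_j)^{1/2}$. The last term vanishes for the variational discretization. Lemma 3.2 bounds it in the other two cases. ∎

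## 6. Applications

### 6.1. Residual based estimators

Besides Problem (P), we consider the two examples of [19].

- **Boundary control.** Here $\mathbb Y=H^1(\Omega)$, $\mathcal B[y,v]=\int_\Omega\nabla y\cdot\nabla v+yv$, $\Gamma\subset\partial\Omega$, and $\mathbb F=L^2(\Omega)\times L^2(\partial\Omega)$. The objective is $\psi(y)=\frac12\|y-y_d\|_\Omega^2+\int_\Gamma g\,y$ with square integrable data, and we use Lagrange elements.
- **Distributed Stokes control.** Here $\mathbb Y=H_0^1(\Omega;\mathbb R^d)\times L_0^2(\Omega)$, $\mathbb F=L^2(\Omega;\mathbb R^d)$, and $\psi(y)=\frac12\|y\|^2_{\mathbb Y}$. We use Taylor–Hood elements, assumed uniformly stable as in [19].

In all three cases, elementwise integration by parts gives
$$
\mathcal A[Z,v]-\langle w,v\rangle=\sum_{E\in\mathcal G}\Big(\int_ER\cdot v^1+\int_{\partial E}J\cdot v^1+\int_ED\cdot v^0\Big).
$$
Here $v^1$ collects the $H^1$ components of $v$, and $v^0$ collects the pressure components, if there are any. The term $J$ contains the flux jumps and the Neumann residuals. The residual estimator is
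$$
\eta(Z,w;E)^2=h_E^2\|R\|_E^2+h_E\|J\|_{\partial E}^2+\|D\|_E^2 .
$$

We verify Assumption 3.1. Stability follows from inverse and trace inequalities. Monotonicity holds because $J$ vanishes on new sides inside old elements. Reliability is classical [31].

For the localized bound in (3) we argue as in [29]. Given $v\in\mathbb X(\mathcal G')$, take a Scott–Zhang interpolant on $\mathcal G$ that averages over an unrefined element at every node belonging to one. At Dirichlet nodes it averages over a boundary side instead. This interpolant equals $v$ on $\mathcal G\cap\mathcal G'$. Constants in the pressure do not matter, because $D$ has mean zero. Galerkin orthogonality and the inf-sup condition on $\mathcal G'$ then give the bound.

For (4), note that $R$, $J$, and $D$ are polynomials of bounded degree on $E$ or on its sides when $w=0$. Inverse estimates show, for every descendant $E'$ of $E\in\mathcal G$, that
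$$
\eta(Z,0;E')^2\lesssim\frac{|E'|}{|E|}\,\eta(Z,0;E)^2 .
$$
The $2^i$ descendants after $i$ bisections thus contribute $\lesssim2^{-i}\eta(Z,0;E)^4$. Summation over $i$ and $E$ proves (4).

It remains to bound $a(N)$. Shift all Sobolev indices by $\sigma$ with $|\sigma|<1/2$. The operator of $\mathcal A$ is bounded on this interpolation scale and invertible for $\sigma=0$. By Šneĭberg's theorem [28], invertibility on such a scale is an open condition, so it holds for some $\sigma\in(0,1/2)$.

On a quasi-uniform grid $\mathcal H\in\mathbb G_N$ of size $h\simeq N^{-1/d}$, efficiency and Céa's lemma then give $\eta_{\mathcal H}(w)\lesssim h^\sigma\|w\|_{\mathbb D}$. Poincaré and trace inequalities give $\|v-\bar v^{\mathcal H}\|_{\mathbb U}\lesssim h^{1/2}\|v\|_{\mathbb Y}$. Hence $a(N)\lesssim N^{-\sigma/d}$.

Consequently, in both examples of [19], every iterate converges at an algebraic rate for every marking strategy admitted there. In the Stokes example $\psi$ has modulus one. With box constraints and the variational discretization, (2.5) therefore holds uniformly for all $\alpha\ge0$.

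### 6.2. Optimality of the exponent

Consider Problem (P) with $\lambda=1$, $\Psi$ convex in $y$, and the variational discretization. Corollary 2.3 bounds the error of every iterate by $Cn_k^{-1/d}$, up to the logarithm for $\ell=1$, uniformly in $\alpha\ge0$. No choice of grids gives a better exponent on this class.

**Proposition 6.1** (Lower bound). *Let $\Gamma=\Omega$, $f=0$, $\mathcal C=[-1,1]$, $\alpha=0$, and $\lambda=1$. For every $N$ there is $\Psi$, linear in $y$ with $|\partial_y\Psi|\le1$, such that the optimal state of (P) satisfies*
$$
\|\nabla(\hat y-V)\|_\Omega\gtrsim N^{-1/d}\qquad\text{for all }\mathcal G\in\mathbb G\text{ with }\#\mathcal G\le N\text{ and all }V\in\mathbb Y(\mathcal G).
$$

*Proof.* Fix $0\ne\phi\in C_c^\infty((0,1)^d)$ with $|\Delta\phi|\le1$. Let $H=K^{-1}(|\Omega|/(2N))^{1/d}$ with a large constant $K$. Put
$$
y_d=H^2\sum_i\phi\big((\cdot-x_i)/H\big),
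$$
where the sum runs over the cubes $x_i+(0,H)^d$ of the lattice $H\mathbb Z^d$ that lie in $\Omega$. With $\Psi(x,y)=\Delta y_d(x)\,y$, the functional $\psi(y)$ equals $\frac12\|\nabla(y-y_d)\|_\Omega^2$ up to a constant. The control $-\Delta y_d$ is admissible, so $\hat y=y_d$.

The elements with $h_T<KH$ cover at most half of $\Omega$. By shape regularity, each other element contains $\gtrsim|T|H^{-d}$ of the cubes when $K$ is large. On each such cube $V$ is a polynomial of degree $\ell$, so the squared error there is $\gtrsim H^{d+2}$. The total squared error is thus $\gtrsim H^2$. ∎

A threshold strategy that marks one element per step has $\#\mathcal G_k\lesssim k+1$ by (2.3). The exponent $1/d$ is therefore optimal both in the number of elements and in the number of iterations. By Proposition 3.3, the same is true of the exponent $d$ in Theorem 2.2(2). We do not prove that the logarithm for linear elements is necessary.
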